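\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Interview Hoarding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doctors and hospitals interview before they match. Manjunath and Morrill study
a model with strict, known preferences and non-strategic agents, in which
deferred acceptance determines both the interviews and the match. They show that
when doctors' interview capacities rise and hospitals' stay fixed, a doctor can
gain only if she was unmatched, formed a blocking pair with her new hospital,
and had declined its invitation. We give a short proof of the full theorem. The
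idea is that the interview phase amounts to a truncation of every agent's
preference list. One elementary monotonicity lemma, applied once to each phase,
then replaces the four lemmas of the original proof. The same argument allows
either side to propose in either phase, and shows that a hospital can lose only
by becoming unmatched.
\end{abstract}

\section{Introduction}

In the market for medical residents, a doctor and a hospital can match only if
they have first met for an interview. When interviews moved online in 2020,
doctors became able to attend many more of them. \citet{MM} showed that this can
leave almost nobody on the doctors' side better off. In their model, preferences
are strict and known, agents are not strategic, and hospitals do not add
interview slots. Their main theorem says that a doctor who gains from larger
interview capacities must previously have been unmatched, must have formed a
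blocking pair with her new hospital, and must have turned down its invitation.

The difficulty in proving this is that interviews do not change monotonically.
Some are added and others are dropped, so the old and new inputs to the match
are not nested. The original proof therefore describes which interviews can be
added and which can be dropped, and then follows both kinds through the rounds
of the matching algorithm.

We avoid comparing the two sets of interviews. The Deferred Acceptance (DA)
algorithm leaves each agent with a \emph{shortlist}, which is an initial segment
of that agent's ranking. In the interview phase, a hospital's shortlist consists
of the doctors it invited, and a doctor's consists of the hospitals whose
invitations she would be willing to hold at the end. Two agents interview
exactly when each shortlists the other. So the final match is unchanged if
agents submit their shortlists in place of their interview partners.

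Shortlists, unlike interviews, do change monotonically. Viewed as a map from
lists and capacities to shortlists, DA is monotone, and the two-phase process is
this map applied twice. The theorem can be read off from the final shortlists.

\subsection{Related Literature}

The theorem is Theorem~1 of \citet{MM}, and theirs is the only earlier proof we
know of.\footnote{Our numbering of their results, and our description of their
proof, refer to the October 2021 arXiv version.} It uses a first-rejection
argument for the interview phase (their Lemma~1), two structural results on
added and dropped interviews (Lemmas~2 and~3), and an induction on the timing of
rejections in the match (Lemma~4). It then treats matched and unmatched doctors
separately. A further induction, in their Appendix~B, covers interviews proposed
by doctors, as in \citet{EGWY}, from whom the two-phase model comes. Our proof
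has one induction and no division into cases, and it covers both versions. The
only result it quotes is that DA finds the proposer-optimal stable matching
\citep{GS}.

Our ingredients are classical. Lemma~\ref{lem:mono} is a form of the comparative
statics of \citet{KC}, \citet{GSo}, and \citet{Cr}; see also \citet{RS} and
\citet{CY}. Manjunath and Morrill name this theory as the intuition for their
interview lemmas, and the round-by-round comparison by which we prove
Lemma~\ref{lem:mono} is of the same kind as the one in their Appendix~B.
Describing a stable matching by the partners whom each agent is willing to take
is the basis of the fixed-point approach of \citet{Ad} and \citet{Fl}, and of
the cutoffs of \citet{AL}. What we add is the use of this description of the
first phase as the \emph{input} to the second, so that one lemma serves for
both.\footnote{\citet{EGWY} speak of ``interview-truncated'' preferences. These
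delete every agent with whom one did not interview, including those at the top
of the ranking, so they are generally not initial segments.}

\subsection{Motivating Example}

There are three doctors and two hospitals, and everyone is acceptable. Both
hospitals rank the doctors in the order $d_1,d_2,d_3$, and every doctor prefers
$h_1$ to $h_2$. Hospital $h_1$ has two interview slots and every other agent has
one. Then $h_1$ interviews $d_1$ and $d_2$. Both decline $h_2$, which interviews
$d_3$. The final pairs are $(d_1,h_1)$ and $(d_3,h_2)$.

Now give $d_2$ a second slot. She accepts the invitation from $h_2$, which never
reaches $d_3$. The final pairs become $(d_1,h_1)$ and $(d_2,h_2)$. The
shortlists at the end of the interview phase are as follows.
\[
\begin{array}{l|ccc|cc}
 & d_1 & d_2 & d_3 & h_1 & h_2\\ \hline
\text{before} & \{h_1\} & \{h_1\} & \{h_1,h_2\} & \{d_1,d_2\} & \{d_1,d_2,d_3\}\\
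\text{after} & \{h_1\} & \{h_1,h_2\} & \{h_1,h_2\} & \{d_1,d_2\} & \{d_1,d_2\}
\end{array}
\]
In each row, the interviews are the pairs who shortlist each other. The two sets
of interviews are not nested, since $(d_2,h_2)$ replaces $(d_3,h_2)$. The
shortlists are nested: the doctors' weakly grow and the hospitals' weakly
shrink. We show that this always happens, and that the match preserves it.

\section{The Model}\label{sec:model}

There are finite sets $D$ of \textbf{doctors} and $H$ of \textbf{hospitals}.
Each agent $i$ has a strict preference $P_i$, with weak version $R_i$, over the
agents on the other side and the option $i$ of remaining unmatched. Agent $j$ is
\textbf{acceptable} to $i$ if $j\mathrel{P_i}i$. In a one-to-one matching $\mu$,
we write $\mu(i)$ for the partner of $i$, with $\mu(i)=i$ if there is none. A
pair $(d,h)$ \textbf{blocks} $\mu$ if $h\mathrel{P_d}\mu(d)$ and
$d\mathrel{P_h}\mu(h)$. A matching is \textbf{stable} if all partners are
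acceptable and no pair blocks it.

Hospital $h$ has interview capacity $\iota_h$ and doctor $d$ has interview
capacity $\kappa_d$. The market runs in two phases.
\begin{description}
\item[Phase 1:] Hospital-proposing DA with capacities $(\iota,\kappa)$ gives
each agent $i$ a set $\nu(i)$ of interview partners.
\item[Phase 2:] Each agent $i$ ranks the members of $\nu(i)$ according to $P_i$
and declares everyone else unacceptable. Doctor-proposing DA with unit
capacities then gives the \textbf{$(\iota,\kappa)$-matching}.
\end{description}

We describe DA in a way that suits both phases. A \textbf{list} for $i$ is an
initial segment, under $P_i$, of the agents acceptable to $i$. Each agent enters
DA with a list $L_i$ and a capacity $q_i$. In Phase~1, the list contains every
acceptable agent. For a set $X$ of agents on the other side, let
\[
c_i(X)=\{j\in L_i:\ i\text{ prefers fewer than $q_i$ members of $X$ to }j\}.
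\]
This is $L_i$ cut off just after the $q_i$th member of $X$ that appears on it,
or all of $L_i$ if fewer appear. It is again a list, and $X\cap c_i(X)$ is what
$i$ chooses from $X$. By its definition, $c_i(X)$ weakly grows when $L_i$ grows,
when $q_i$ grows, or when $X$ shrinks.

One side proposes and the other receives. Each round has two steps.
\begin{enumerate}
\item Each proposer $p$ proposes to every member of $S_p=c_p(N_p)$, where $N_p$
is the set of receivers who have not yet rejected $p$.
\item Each receiver $r$ rejects those members of $O_r$ who are outside
$S_r=c_r(O_r)$, where $O_r$ is the set of agents proposing to $r$.
\end{enumerate}
This is the usual algorithm, with earlier proposals repeated in every round.
The repetition changes nothing: $O_r$ only grows, so a proposal rejected once is
rejected again. After a round with no new rejection, all rounds are identical,
and the unrejected proposals form the outcome. We call the final $S_i$ the
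\textbf{shortlist} of $i$. By construction,
\begin{equation}\label{eq:mutual}
i\text{ and }j\text{ are partners}\iff j\in S_i\text{ and }i\in S_j.
\end{equation}
With unit capacities, the final cut falls just after the best listed member of
$N_i$ or $O_i$, who is the partner of $i$. If there is no such member, $i$ is
unmatched and nothing is cut. So with unit capacities and outcome $\mu$,
\begin{equation}\label{eq:unit}
S_i=\{j\in L_i:\ j\mathrel{R_i}\mu(i)\}.
\end{equation}

\section{Welfare Impact of Larger Interview Capacities}\label{sec:main}

We compare the market before and after an increase in doctors' capacities.

\begin{theorem}[Manjunath and Morrill]\label{thm:main}
Let $\kappa'_d\geq\kappa_d$ for every $d\in D$. Let $\nu$ and $\mu$ be the
interviews and the final matching under $(\iota,\kappa)$, and let $\mu'$ be the
final matching under $(\iota,\kappa')$. If a doctor $d$ strictly prefers
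$h=\mu'(d)$ to $\mu(d)$, then
\begin{enumerate}
\item[(i)] $\mu(d)=d$;
\item[(ii)] $(d,h)$ blocks $\mu$; and
\item[(iii)] under $\kappa$, $d$ rejected an invitation from $h$, and she
prefers every hospital in $\nu(d)$ to $h$.\footnote{The formula in the original
statement compares the members of $\nu(d)$ with $\mu(d)$. The accompanying words
and proof give the version stated here, which implies that formula.}
\end{enumerate}
\end{theorem}

Part (ii) immediately gives their corollary for markets that start out stable.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, if $\mu$ is stable, then
$\mu(d)\mathrel{R_d}\mu'(d)$ for every $d\in D$.
\end{corollary}

We need one lemma. It says that shortlists move in the same direction as lists
and capacities.

\begin{lemma}\label{lem:mono}
Consider two runs of DA with the same preferences and the same proposing side.
Suppose that, from the first run to the second, all lists and capacities weakly
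grow on one side and weakly shrink on the other. Then all shortlists weakly grow
on the former side and weakly shrink on the latter.
\end{lemma}

\begin{proof}
Exchanging the runs if necessary, assume that the proposers are the growing
side. Mark the second run with primes. Suppose that $N'_p\subseteq N_p$ for
every $p$ at the start of a round, as is true in the first round. In that round
we obtain, successively and for all $p$ and $r$,
\[
S_p\subseteq S'_p,\qquad O_r\subseteq O'_r,\qquad S'_r\subseteq S_r,\qquad
O_r\setminus S_r\subseteq O'_r\setminus S'_r.
\]
The last inclusion says that each rejection in the first run also occurs in the
second, so $N'_p\subseteq N_p$ at the start of the next round. Hence the
inclusions hold in every round.
\end{proof}

We now apply the lemma to each phase in turn.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I_i$ be the shortlist of $i$ from Phase~1 under $\kappa$. We may run
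Phase~2 with the lists $I_i$ in place of the sets $\nu(i)$. Indeed, by
\eqref{eq:mutual} the two inputs have the same mutually acceptable pairs, ranked
in the same way. They therefore have the same stable matchings, and DA returns
the doctor-optimal one \citep{GS}. Let $F_i$ be the shortlist of $i$ from this
run. Define $I'_i$ and $F'_i$ in the same way under $\kappa'$.

Lemma~\ref{lem:mono}, applied to Phase~1, gives $I_d\subseteq I'_d$ for all
doctors and $I'_h\subseteq I_h$ for all hospitals. Applied to Phase~2, it then
gives $F'_h\subseteq F_h$ for all hospitals.

Now suppose that $d$ prefers $h=\mu'(d)$ to $\mu(d)$. Since
$\mu(d)\mathrel{R_d}d$, $h$ is a hospital. By \eqref{eq:mutual},
$d\in F'_h\subseteq F_h$. So by \eqref{eq:unit}, $d\in I_h$ and
$d\mathrel{R_h}\mu(h)$. As $\mu(h)\neq d$, this proves (ii).

Since $d\in F_h$ and $\mu(h)\neq d$, \eqref{eq:mutual} gives $h\notin F_d$. But
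$h\mathrel{P_d}\mu(d)$, so \eqref{eq:unit} gives $h\notin I_d$. Together,
$d\in I_h$ and $h\notin I_d$ say that $h$ invited $d$ and was rejected. The
initial segment $I_d$ contains $\nu(d)$ and omits $h$, so $d$ prefers every
member of $\nu(d)$ to $h$. This proves (iii). Finally, $\mu(d)$ is worse than
$h$, so it is not in $\nu(d)$, which proves (i).
\end{proof}

\section{Conclusion}

In this model, interviews affect the match only by fixing where each agent's
list ends. When doctors can accept more interviews, their lists end weakly later
and the hospitals' lists end weakly sooner. The interview hoarding theorem
follows because DA preserves this comparison. The argument does not depend on
who proposes, and the appendix records what this symmetry yields.

\appendix
\section{Other Proposing Sides and Hospitals' Welfare}

Part (a) below includes the version with doctor-proposed interviews that
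\citet{MM} prove in their Appendix~B. Part (b) is the corresponding statement
for hospitals.

\begin{proposition}
Fix a proposing side for each phase. Let $\kappa'_d\geq\kappa_d$ for every
$d\in D$ and $\iota'_h\leq\iota_h$ for every $h\in H$. Let $(\nu,\mu)$ and
$(\nu',\mu')$ be the interviews and final matchings under $(\iota,\kappa)$ and
$(\iota',\kappa')$, respectively.
\begin{enumerate}
\item[(a)] If $\mu'(d)\mathrel{P_d}\mu(d)$, then $\mu(d)=d$, the pair
$(d,\mu'(d))$ blocks $\mu$, and $d$ prefers every member of $\nu(d)$ to
$\mu'(d)$.
\item[(b)] If $\mu(h)\mathrel{P_h}\mu'(h)$, then $\mu'(h)=h$, the pair
$(\mu(h),h)$ blocks $\mu'$, and $h$ prefers every member of $\nu'(h)$ to
$\mu(h)$.
\end{enumerate}
In particular, a hospital can lose only by becoming unmatched.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:mono}, \eqref{eq:mutual}, and \eqref{eq:unit} hold whichever side
proposes, and the lemma allows hospitals' capacities to shrink. Phase~2 returns
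the proposer-optimal stable matching, so it can again be run on the Phase~1
shortlists. The proof of Theorem~\ref{thm:main}, without its sentence about the
rejected invitation, therefore proves (a). Exchanging the two sides and also the
two capacity profiles preserves the hypotheses and turns (a) into (b).
\end{proof}

\end{document}
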